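# When is a parametric start free? Exact domination of kernel estimators with parametric efficiency, for count data and densities

Claude

*Autonomous unpublished manuscript*

A parametric start is meant to improve a kernel estimator when the model is right, at little cost when it is wrong. We determine when this cost can be exactly zero, for mean integrated squared error and a non-random bandwidth. Consider count data smoothed by a discrete triangular kernel with fixed arm and bounded bandwidth $h_n$. There is an estimator that beats the kernel estimator at every count distribution for all large $n$, and is asymptotically efficient under the Poisson model, if and only if $nh_n^2\to\infty$. Above this threshold, the Poisson fit can be replaced by an arbitrary estimator. For densities on $\mathbb R^d$ there is no such threshold. Take a symmetric probability kernel that is positive at the origin and has an integrable Fourier transform, and a bounded bandwidth that decreases at most polynomially. For large $n$, one can beat the kernel estimator at every square-integrable density while keeping the first-order risk of any parametric fit at bounded densities.

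**Keywords:** discrete associated kernel; efficiency; exact domination; mean integrated squared error; parametric start

## 1. Introduction

A count distribution is usually estimated either by fitting a parametric model, most often the Poisson family $p_\theta(x)=e^{-\theta}\theta^x/x!$, or by smoothing the observed frequencies. Semiparametric estimation tries to keep the advantages of both. Let $X_1,\dots,X_n$ be independent observations with probability mass function (p.m.f.) $f$ on $\mathbb N=\{0,1,\dots\}$ and sample mean $\bar X$. For a symmetric p.m.f. $K$ on $\mathbb Z$, the kernel estimator and its version with a Poisson start [1] are

$$
\tilde f(x)=\frac1n\sum_{i=1}^nK(x-X_i),\qquad 
\hat f(x)=\frac1n\sum_{i=1}^nK(x-X_i)\frac{p_{\bar X}(x)}{p_{\bar X}(X_i)},\qquad x\in\mathbb N. \tag{1}
$$

The second adapts a density estimator of Hjort and Glad [2], designed to gain near the model and to lose little elsewhere. Errors are measured by $\mathrm{MISE}(u,f)=\mathbb E_f\|u-f\|^2$, where $\|\cdot\|$ is the $L^2$ norm.

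Senga Kiessé and Cuny [3] compared the two estimators in Equation (1) for the discrete triangular kernels of [4]. They found that the comparison can go either way, depending on the start. We ask whether any method of using the start can avoid this gamble. Call the start *free* if some estimator $f^*$ has both of the following properties.

- **F₁.** For all large $n$, $\mathrm{MISE}(f^*,f)\le\mathrm{MISE}(\tilde f,f)$ simultaneously for all $f$, with no remainder term.
- **F₂.** Under the parametric model, $f^*$ is asymptotically as accurate as the maximum likelihood fit, constant included.

For a triangular kernel with fixed arm and bounded non-random bandwidth $h_n$, we prove that **the Poisson start is free if and only if $nh_n^2\to\infty$**. Sufficiency follows from a finite-sample theorem in which the start is an arbitrary estimator. At the bandwidths of order $1/n$ obtained in [3], F₂ is incompatible with F₁, even if F₁ is weakened by a constant factor. In the continuous setting of [2], under mild conditions on the kernel, a start such as the normal one is free at every bounded bandwidth that decreases at most polynomially. This includes the usual optimal order.

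Among earlier works, Olkin and Spiegelman [5] mix a parametric and a kernel estimate, while Hjort and Jones [6] and Naito [7] fit the model locally. Their comparisons, like those in [1–3], are asymptotic at a fixed $f$. The closest finite-sample results known to us are the aggregation inequalities of Rigollet and Tsybakov [8] and Bellec [9]. For bounded $f$, these match the best candidate, computed on part of the sample, up to a positive remainder of order $1/n$. Such a remainder gives neither F₁ nor F₂.

Our construction uses the same hold-out idea, and pays for its rare mistakes with a small uniform improvement of $\tilde f$. Such an improvement is suggested by Brown and Farrell [10], who showed that few linear estimators of Poisson means are admissible; see also [11], and Cline [12] for admissibility among kernel estimators. The unsmoothed frequencies, by contrast, are admissible [13]. The necessity proof adapts the classical argument on superefficiency and uniqueness of efficient estimators [14]. The resulting trade-off in parametric problems was studied by Bickel [15].

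Section 2 describes the kernels and the estimator and states the results. Section 3 applies them to particular starts, and Section 4 concludes. All proofs are in the appendix.

## 2. Semiparametric estimator with a free start

### 2.1. Symmetric kernels

For count data, let $\gamma=1-K(0)$ be the mass that the kernel moves away from its target. We assume that, for a fixed $\kappa>0$,

$$
\text{(D)}\qquad K\text{ is a symmetric p.m.f. on }\mathbb Z,\qquad K(1)\ge\kappa\gamma,\qquad K(0)-K(1)\ge\kappa .
$$

The first example is the discrete triangular kernel with arm $a\ge1$ and bandwidth $0<h\le h_0$, for which $K(y)$ is proportional to $(a+1)^h-|y|^h$ on $|y|\le a$. It satisfies (D) with $1/\kappa=(2a+1)(a+1)^{h_0}$, and $\gamma\asymp h$. The second is the kernel of Wang and Van Ryzin [16] with $h\le h_0<1$, for which $\gamma=h$ and $\kappa=(1-h_0)/2$.

For data in $\mathbb R^d$ with density $f\in L^2$, we put $\tilde f(x)=(nh^d)^{-1}\sum_iK\{(x-X_i)/h\}$ and assume

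$$
\text{(C)}\qquad K\text{ is a continuous symmetric probability density},\qquad K(0)>0,\qquad \widehat K\in L^1,
$$

where $\widehat K$ is the Fourier transform. The Gaussian and product Epanechnikov kernels qualify. A change of scale reduces this case to $h=1$, and we then set $\gamma=1$.

In both cases $K$ also denotes convolution by the kernel, restricted to the sample space, and $A=I-K$. Thus $\tilde f=K\mu$, where $\mu$ is the empirical measure, and the bias of $\tilde f$ is $-Af$. On $L^2$, $K$ is a self-adjoint contraction and $A$ has norm at most $2\gamma$. Unless stated otherwise, the positive constants $c,C,n_0$ depend only on $\kappa$ under (D) and only on $K$ under (C).

### 2.2. Validation function and global squared error

We first put aside a small reserve of risk. The estimator below is written out in Equation (A4).

**Proposition 2.1.** *Assume (D) with $n\gamma^2\ge1$, or (C) with $h=1$. For $n\ge n_0$ and $n^{-3}\le w\le1/12$, there is an estimator $\bar f$ such that*

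$$
\mathrm{MISE}(\tilde f,f)-\mathrm{MISE}(\bar f,f)\ge n^{-6}\quad\text{for every }f. \tag{2}
$$

*Under (D), $\|\bar f-\tilde f\|\le w\|A\mu\|+Cn^{-3}$, and the left side of (2) is at least $w\|Af\|^2/5$ whenever $\|Af\|\ge2\gamma n^{-1/10}$. Under (C) with $w=n^{-3}$, $\|\bar f-\tilde f\|_1+\|\bar f-\tilde f\|_\infty\le Cn^{-3}$.*

Let $\mu'$ and $\nu$ be the empirical measures of the first $n-m$ and the last $m$ observations. The *start* $T$ is any $L^2$-valued estimator computed from the first $n-m$ observations. Define

$$
\tilde f'=K\mu',\qquad g=\tilde f'-T,\qquad Z=\|\tilde f'\|^2-\|T\|^2-2\langle\nu,g\rangle . \tag{3}
$$

The validation function $Z$ estimates $\|\tilde f'-f\|^2-\|T-f\|^2$. For count data, take

$$
\alpha=(n\gamma^2)^{-1/40},\qquad m=\lceil\alpha n\rceil,\qquad w=\alpha,\qquad \hat\rho=\|A\mu'\|+n^{-1/2},
$$

and set

$$
f^*=\begin{cases}T&\text{if }\|g\|\le\alpha^{-1/8}\hat\rho\ \text{ and }\ Z>\alpha^{1/4}\hat\rho^{\,2},\\ \bar f&\text{otherwise.}\end{cases} \tag{4}
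$$

**Theorem 2.2.** *Assume (D) and $n\gamma^2\ge C$. For every start $T$ and every p.m.f. $f$ on $\mathbb N$,*

$$
\mathrm{MISE}(f^*,f)<\mathrm{MISE}(\tilde f,f) \tag{5}
$$

*and, with $\varepsilon=C(n\gamma^2)^{-1/160}$,*

$$
\mathrm{MISE}(f^*,f)\le(1+\varepsilon)\,\mathrm{MISE}(T,f)+\varepsilon\frac{\|f\|^2}{n}+\exp(-n^{1/200}). \tag{6}
$$

The benchmark in (5) uses all $n$ observations. No moment, tail or smoothness condition is placed on $f$.

*Remark 2.1.* The multiplicative estimator $\hat f$ has no such guarantee. With a triangular kernel, $\hat f(a)\ge K(a)\bar X^a/(n\,a!)$ on the event $X_1=0$. Its MISE is therefore infinite if $n\ge2$, $f(0)>0$ and $\mathbb EX_1^{2a}=\infty$.

### 2.3. Bandwidth threshold

Let $\dot p_\theta=\partial p_\theta/\partial\theta$ and $r(\theta)=\theta\|\dot p_\theta\|^2$. Then $r(\theta)/n$ is the information bound for estimating $p_\theta$ in the Poisson model, and $p_{\bar X}$ attains it asymptotically.

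**Theorem 2.3.** *Let the non-random kernels $K_n$ satisfy (D) with a common $\kappa$. The following statements are equivalent.*

*(i) $n\gamma_n^2\to\infty$.*

*(ii) There are estimators $f_n^*$ which, for all large $n$, satisfy (5) at every p.m.f. $f$, and for which*

$$
\limsup_{n\to\infty}\ \sup_{\theta_0\le\theta\le n}\frac{n\,\mathrm{MISE}(f_n^*,p_\theta)}{r(\theta)}\le1\qquad\text{for every }\theta_0>0 .
$$

*(iii) There are estimators $f_n^*$ and a finite $\Lambda$ such that, for all large $n$, $\mathrm{MISE}(f_n^*,f)\le\Lambda\,\mathrm{MISE}(\tilde f,f)$ at every p.m.f. $f$, and $\limsup_n n\,\mathrm{MISE}(f_n^*,p_\theta)\le r(\theta)$ for each $\theta$ in some nonempty open interval.*

*For triangular kernels with fixed arm and bounded $h_n$, (i) reads $nh_n^2\to\infty$.*

There is thus no intermediate regime. Poisson efficiency either costs nothing, or it inflates the kernel estimator's risk by an unbounded factor somewhere.

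### 2.4. About the continuous case

**Theorem 2.4.** *Assume (C). Let $n\ge n_0$, $m=\lceil n^{19/20}\rceil$, and let $h,M>0$ satisfy $Mh^d\le n$. For every start $T$, there is an estimator $f^*$ such that*

$$
\mathrm{MISE}(f^*,f)<\mathrm{MISE}(\tilde f,f)\quad\text{for every density }f\in L^2(\mathbb R^d), \tag{7}
$$

*and, whenever $\|f\|_\infty\le M\le n^{1/10}\|f\|^2$,*

$$
\mathrm{MISE}(f^*,f)\le(1+Cn^{-1/100})\,\mathrm{MISE}(T,f)+C\exp(-n^{1/200}/2)\,\mathrm{MISE}(\tilde f,f). \tag{8}
$$

With $M=\log n$, every fixed bounded density eventually meets the condition for (8).

## 3. Applications

### 3.1. Poisson counts with a large mean

For $\gamma\le1/2$ we have $\|Ku\|\ge(1-2\gamma)\|u\|$. Smoothing can therefore reduce the risk of the frequencies by a fixed factor only if $\gamma$ stays away from zero. All such bandwidths lie above the threshold.

For example, fix a triangular kernel and let $f=p_\theta$ with $\theta=\sqrt n$. By Equation (A8), $\|f\|^2\to0$ and the squared bias is $O(n^{-5/4})$. The frequencies have risk asymptotic to $1/n$, and $\tilde f$ lowers this to $n^{-1}\sum_yK^2(y)$. The estimator (4) with a Poisson start has risk $O(n^{-5/4})$. For large $n$ it also beats $\tilde f$ at every other count distribution.

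### 3.2. Other starts for count data

Theorem 2.2 requires no regularity of $T$. The start may be a fitted Poisson mixture, as for the wood cell data in [3]. It may also be $\hat f$ itself, with its own arm and bandwidth chosen from the training observations. The estimator (4) keeps its gains in the sense of (6) and removes all its losses relative to $\tilde f$.

### 3.3. Normal start for densities

Assume (C), and let $h_n$ be bounded with $h_n\ge n^{-b}$ for some $b>0$. Take $M=\log n$. At any fixed bounded density, the last term of (8) is then smaller than every power of $1/n$. Hence $n\,\mathrm{MISE}(T,f)\to r$ implies $\limsup_n n\,\mathrm{MISE}(f^*,f)\le r$.

In particular, take $h_n\asymp n^{-1/(d+4)}$ and let $T$ be the fitted normal density. Then $f^*$ is efficient at every nondegenerate normal law. For large $n$ it beats the kernel estimator at every square-integrable density.

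## 4. Concluding remarks

The aim behind the parametric start can be met with no loss at all for densities and, exactly when $nh_n^2\to\infty$, for Poisson counts. The reason is that a nonnegative kernel creates a large bias wherever the distribution is concentrated, while a spread-out distribution makes the loss nearly deterministic. In both cases validation errs so rarely that a very small reserve pays for it.

The benchmark has a non-random bandwidth, and (D) does not cover arms that grow with $n$. The constants and exponents have not been optimized, and the sample sizes that the proofs require are far beyond practical ones. A version calibrated for small samples remains to be found. So does the largest partial gain compatible with F₁ when $nh_n^2$ stays bounded.

## Appendix

Throughout, $L(u)=\|u-f\|^2$, $\rho=\|Af\|+n^{-1/2}$, and $h=1$ under (C). Integrals over $\mathbb N$ are sums.

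We use two standard inequalities. Bernstein's inequality concerns the mean of $k$ i.i.d. real variables bounded by $b$, with second moment at most $v$. With probability at least $1-2e^{-t}$, this mean lies within $C(\sqrt{vt/k}+bt/k)$ of its expectation.

Next, let $H_1,\dots,H_k$ be i.i.d. in the unit ball of a separable Hilbert space. Put $Y=\|k^{-1}\sum_i(H_i-\mathbb EH_i)\|$ and $\sigma^2=\sup_{\|u\|\le1}\mathbb E\langle u,H_1\rangle^2$. Then $\mathbb EY\le k^{-1/2}$, and the two-sided form of Talagrand's inequality [17] gives

$$
\Pr\Big\{|Y-\mathbb EY|>C\sqrt{(\sigma^2+k^{-1/2})\,t/k}+Ct/k\Big\}\le2e^{-t},\qquad t>0. \tag{A1}
$$

Consequently $\Pr(Y>C\sqrt{t/k})\le2e^{-t}$ for $t\ge1$, $\mathbb EY^4\le Ck^{-2}$, and $k\operatorname{Var}Y\le C(\sigma^2+k^{-1/2})$.

The first lemma is a form of Nash's inequality [18].

**Lemma A.1.** *Under (D), $\|Af\|\ge c\gamma\|f\|^5$. Under (C), $\|f\|^2\le C(\tau+\tau^{-4}\|Af\|^2)$ for $0<\tau\le1$.*

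*Proof.* Under (D), extend $f$ by zero to $\mathbb Z$ and let $\nabla$ be the first difference. Then

$$
\|f\|\,\|Af\|\ge\langle f,Af\rangle=\tfrac12\sum_{x,y\in\mathbb Z}K(x-y)\{f(x)-f(y)\}^2\ge\kappa\gamma\|\nabla f\|^2 .
$$

The claim follows from $\|f\|^4\le\|f\|_\infty^2\le2\|f\|\,\|\nabla f\|$.

Under (C), $K$ is bounded below near the origin, so $1-\widehat K(s)\ge c\min(|s|^2,1)$. Split Plancherel's integral for $\|f\|^2$ at $|s|=\tau$, and bound the characteristic function by one on the inner part. ∎

**Lemma A.2.** *Under (D) or (C), if $\|f\|+n^{-1/2}\le\delta\le c$, then $\Pr\{L(\tilde f)<c/n\}\le2e^{-c/\delta}$.*

*Proof.* Let $\Pi$ be the orthogonal projection onto $(Af)^\perp$. Then $\|\tilde f-f\|\ge Y:=\|\Pi K(\mu-f)\|$. Apply (A1) to a constant multiple of $H_i=\Pi K(\cdot-X_i)$. For $\|u\|\le1$, Jensen's inequality gives

$$
\int(Ku)^2f\le\int u^2Kf\le\|Kf\|_\infty\le C\delta .
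$$

Hence $\sigma^2\le C\delta$ and $n\operatorname{Var}Y\le C\delta$. The same bound controls the direction removed by $\Pi$, so

$$
n\mathbb EY^2\ge\inf_y\|K(\cdot-y)\|^2-C\delta-\|Kf\|^2 .
$$

For small $\delta$ it follows that $\mathbb EY\ge c\,n^{-1/2}$. Now use (A1) with $t$ a small multiple of $1/\delta$. ∎

### Proof of Proposition 2.1

*Step 1: test functions.* Under (D), let $\psi_x=\mathbf 1_{\{x\}}$ and $\varphi_x=\psi_{x+1}$. Under (C), choose $s$ with $0<K(s)<K(0)$. Let $\psi_x$ be the uniform density on a small ball centred at $x$, and let $\varphi_x=\psi_{x+s}$. Write $Pu=\int uf$ and

$$
q_x=(K\psi_x)\,(\psi_xK\varphi_x-\varphi_xK\psi_x).
$$

Under (D), $Pq_x=K(1)\{K(0)f(x)-K(1)f(x+1)\}$. Under (C), $\int Pq_x\,dx=\int q_0$, which tends to $K(s)\{K(0)-K(s)\}>0$ as the ball shrinks. Fix a small enough radius. In both cases,

$$
\int Pq_x\,dx\ge c\gamma\qquad\text{for every }f. \tag{A2}
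$$

Uniformly in $y$, the $L^1$, $L^2$ and $L^\infty$ norms of $x\mapsto A\psi_x(y)$ are at most $C\gamma$, and those of $x\mapsto K\psi_x(y)$ are at most $C$. The same holds for $\varphi_x$.

The function $F(x)=P\psi_x$ is a p.m.f. or a density with $\|F\|\le C$, and $F=f$ under (D). We have $P(A\psi_x)=AF(x)$ and $0\le P(K\psi_x)=KF(x)\le C\|F\|$. Put $\beta=\|AF\|$.

*Step 2: a direction of improvement.* Let $P_k$ be the mean over the first $k$ observations, and let $U(u,v)=\{n(n-1)\}^{-1}\sum_{i\ne j}u(X_i)v(X_j)$. For a random function $G$, put $\Gamma(G)=\mathbb E\langle f-\tilde f,G\rangle$. Since $\langle f-\tilde f,\chi\rangle=P(A\chi)-(P_n-P)K\chi$, we have

$$
\begin{aligned}
\Gamma(\chi\,P_nu)&=P(A\chi)\,Pu-n^{-1}\operatorname{Cov}(K\chi,u),\\
\Gamma\{\chi\,U(u,v)\}&=P(A\chi)\,Pu\,Pv-n^{-1}\{\operatorname{Cov}(K\chi,u)Pv+\operatorname{Cov}(K\chi,v)Pu\},
\end{aligned}
$$

with covariances taken under $f$. Dropping the subscript $x$, now set

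$$
u=2(A\psi)(K\varphi)-(A\varphi)(K\psi),\qquad v=(A\psi)(K\psi),
$$

$$
G_0=\int\psi\,P_n(A\psi)\,dx,\qquad
G_1=\int\big[n\psi\,U(A\varphi,A\psi)-n\varphi\,U(A\psi,A\psi)+\varphi\,P_nv-\psi\,P_nu\big]dx .
$$

Apply the two identities to $G_1$. The terms $nP(A\varphi)\{P(A\psi)\}^2$ cancel, as do the terms $P(A\psi)Pu$ and $P(A\varphi)Pv$. Since $uK\psi-vK\varphi=q$, what remains is

$$
\begin{aligned}
\Gamma(G_1)=\int\Big[&\frac{Pq}{n}+2P(K\psi)P(A\varphi)P(A\psi)-2P(K\varphi)\{P(A\psi)\}^2\\
&+\frac{P(K\varphi)Pv-P(K\psi)Pu}{n}\Big]dx .
\end{aligned}
$$

By Step 1, $\Gamma(G_1)\ge c\gamma/n-C\|F\|(\beta^2+\gamma/n)$ and $\Gamma(G_0)\ge\beta^2-C\gamma/n$. For a small constant $\eta>0$, the function $G=G_1+\eta G_0$ therefore satisfies

$$
\Gamma(G)\ge(c-C\|F\|)(\beta^2+\gamma/n). \tag{A3}
$$

The $L^1$ and $L^\infty$ norms of $G_0$ are at most $C$, and those of $G$ are at most $Cn$.

*Step 3: detecting a large bias.* Let $k=\lceil n^{1/4}\rceil$, $\lambda=\gamma n^{-1/10}$, $W_k(x)=P_k(A\psi_x)$ and $B=\{\|W_k\|>\lambda\}$. Define

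$$
\bar f=\tilde f+w\mathbf 1_BG_0+n^{-4}G. \tag{A4}
$$

The stated bounds on $\bar f-\tilde f$ follow, since $G_0=A\mu$ under (D). By (A1),

$$
\Pr(\|W_k-AF\|>\lambda/2)\le2\exp(-cn^{1/20}).
$$

Put $\Xi_1(x)=(P_n-P)K\psi_x$ and $\Xi_2=W_n-AF$. Then $\langle f-\tilde f,G_0\rangle=\langle AF-\Xi_1,AF+\Xi_2\rangle$, which is bounded by $C$ in absolute value, and $\|G_0\|\le\|W_n\|$. Let $\mathbb E'$ denote expectation given the first $k$ observations. We have $\|\mathbb E'\Xi_j\|\le Ck/n$, $\mathbb E'\|\Xi_1\|^2\le C/n$ and $\mathbb E'\|\Xi_2\|^2\le C\gamma^2/n$.

If $\beta\ge\lambda/2$, then $\gamma\ge n^{-1/2}$ gives $k/n=o(\beta)$ and $\gamma/n=o(\beta^2)$, uniformly in $f$. For large $n$, therefore,

$$
\mathbb E'\langle f-\tilde f,G_0\rangle\ge\beta^2/2,\qquad \mathbb E'\|G_0\|^2\le3\beta^2 .
$$

*Step 4: the gain.* The left side of (2) is at least $J+2n^{-4}\Gamma(G)-Cn^{-6}$, where

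$$
J=2w\Gamma(\mathbf 1_BG_0)-2w^2\,\mathbb E(\mathbf 1_B\|G_0\|^2).
$$

By Step 3, $J\ge w\beta^2\Pr(B)/2$ if $\beta\ge\lambda/2$, and $J\ge-C\exp(-cn^{1/20})$ otherwise.

If $\beta<2\lambda$, apply Lemma A.1 to $F$, with $\tau=n^{-1/25}$ under (C). It gives $\|F\|^2\le Cn^{-1/25}$. By (A3), $n^{-4}\Gamma(G)\ge cn^{-11/2}$, and (2) follows.

If $\beta\ge2\lambda$, then $\Pr(B)\ge1/2$ and $\Gamma(G)\ge-C\beta^2$. The gain is at least $w\beta^2/4-Cn^{-4}\beta^2-Cn^{-6}$. Since $w\ge n^{-3}$ and $\beta^2\ge n^{-6/5}$, this exceeds $w\beta^2/5\ge n^{-6}$ for large $n$. ∎

### Proof of Theorem 2.2

Here $o(\cdot)$ refers to $n\gamma^2\to\infty$, uniformly in $f$ and $T$. Put

$$
D=\min\{n\rho^2/\|f\|,\ \sqrt n\},\qquad t=\sqrt D .
$$

Lemma A.1 and $n\rho^2\ge1$ give $n\rho^2\ge(n\rho^2)^{1/10}\ge c(n\gamma^2)^{1/10}\|f\|$. Hence $D\ge c\alpha^{-4}$ for every $f$. Note also that $\alpha\ge n^{-1/40}$ and $t\le n^{1/4}$.

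*Step 1: a good event.* Apply (A1) to both subsamples, with $H_i=\mathbf 1_{\{X_i\}}$ and $\sigma^2\le\|f\|\le n\rho^2/D$. Outside an event of probability $4e^{-t}$,

$$
\|\mu'-f\|\le n^{-1/2}+o(\rho),\qquad\|\nu-f\|\le2\rho/\sqrt\alpha .
$$

Since $\mu-\mu'=(m/n)(\nu-\mu')$, these bounds and Proposition 2.1 give

$$
\rho/4\le\hat\rho\le4\rho,\qquad\|\tilde f'-f\|\le2\rho,\qquad\|\bar f-\tilde f\|+\|\tilde f-\tilde f'\|\le C\sqrt\alpha\,\rho . \tag{A5}
$$

Apply Bernstein's inequality conditionally on the first subsample, using $\|g\|_\infty\le\|g\|$. Outside a further event of probability $2e^{-t}$,

$$
|\langle\nu-f,g\rangle|\le C\|g\|\big(\sqrt{\|f\|\,t/m}+t/m\big)\le C\sqrt\alpha\,\rho\,\|g\| . \tag{A6}
$$

We also need $L(\bar f)\ge c\rho^2$. If $\sqrt n\rho\ge4$, then $\|\tilde f'-f\|\ge\|Af\|-\|\mu'-f\|\ge\rho/3$. Otherwise $\|f\|+n^{-1/2}\le17/D$, and Lemma A.2 gives $L(\tilde f)\ge c\rho^2$ outside an event of probability $e^{-t}$. In either case (A5) transfers the bound to $\bar f$.

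Let $\Omega$ be the event on which all these bounds hold. Then $\Pr(\Omega^c)\le7e^{-t}$.

*Step 2: the decision on $\Omega$.* If $\|g\|>\alpha^{-1/8}\hat\rho$, then $f^*=\bar f$, and (A5) shows that $L(T)\ge L(\bar f)$. Otherwise (A5) and (A6) give

$$
|Z-\{L(\bar f)-L(T)\}|\le C\alpha^{3/8}\rho^2<\alpha^{1/4}\hat\rho^{\,2}.
$$

So $T$ is selected only if $L(T)<L(\bar f)$. If it is not selected, then

$$
L(\bar f)\le L(T)+2\alpha^{1/4}\hat\rho^{\,2}\le L(T)+C\alpha^{1/4}L(\bar f).
$$

In all cases, $L(f^*)\le\min\{L(\bar f),(1+C\alpha^{1/4})L(T)\}$ on $\Omega$.

*Step 3: paying for $\Omega^c$.* The first condition in (4) ensures that, for every sample,

$$
\|f^*-f\|\le C\alpha^{-1/8}\big(\rho+\|\mu-f\|+\|\mu'-f\|\big).
$$

The Cauchy–Schwarz inequality and the fourth-moment bound after (A1) now yield

$$
\mathrm{MISE}(f^*,f)\le\min\big\{\mathrm{MISE}(\bar f,f),\,(1+C\alpha^{1/4})\mathrm{MISE}(T,f)\big\}+\Delta,\qquad\Delta=CD\rho^2e^{-\sqrt D/2}. \tag{A7}
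$$

If $D\ge n^{1/60}$, then $\Delta\le\exp(-n^{1/200})<n^{-6}$. Both claims follow from (A7) and (2).

If $D<n^{1/60}$, then $D=n\rho^2/\|f\|\ge1/\|f\|$. Hence $\rho^2\le D^2\|f\|^2/n$ and

$$
\Delta\le CD^3e^{-\sqrt D/2}\,\|f\|^2/n\le\alpha\|f\|^2/n,
$$

which proves (6). Lemma A.1 also gives $\|Af\|\ge c\gamma D^{-5}\ge2\gamma n^{-1/10}$. The gain in Proposition 2.1 is therefore at least $c\alpha\gamma^2D^{-10}\ge cD^{-11}/n$. This exceeds $CD^3e^{-\sqrt D/2}/n\ge\Delta$, because $D\ge c\alpha^{-4}$ is large. Thus (5) holds. ∎

### Proof of Theorem 2.3

*(i) implies (ii).* Constants in this part may depend on $\theta_0$. By Parseval's identity, for $j=0,1,2$,

$$
\|\partial_\theta^jp_\theta\|^2=\|\nabla^jp_\theta\|^2=\frac1{2\pi}\int_{-\pi}^{\pi}|e^{is}-1|^{2j}e^{-\theta|e^{is}-1|^2}ds\asymp(1+\theta)^{-j-1/2}. \tag{A8}
$$

So $r(\theta)\asymp\|p_\theta\|^2\asymp\theta^{-1/2}$ for $\theta\ge\theta_0$.

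The remainder $p_{\bar X}-p_\theta-\dot p_\theta(\bar X-\theta)$ has norm at most $C\theta^{-5/4}(\bar X-\theta)^2$ when $\bar X\ge\theta/2$. On the complementary event, whose probability is at most $e^{-n\theta/8}$, its norm is at most $C\theta^{1/4}$. Its mean square is thus $O(\theta^{-1/2}n^{-2})$. It follows that $n\,\mathrm{MISE}(p_{\bar X},p_\theta)/r(\theta)\to1$ uniformly in $\theta\ge\theta_0$.

Now apply Theorem 2.2, with $T$ the Poisson fit to the first $n-m\sim n$ observations. The last two terms of (6) are $o\{r(\theta)/n\}$ uniformly on $[\theta_0,n]$.

*(ii) implies (iii).* This is immediate.

*(iii) implies (i).* Suppose that $n\gamma_n^2$ is bounded along a subsequence, and work along it. Since $\mathrm{MISE}(\tilde f,f)\le4\gamma_n^2+1/n$, there is a finite $\Lambda'$ with

$$
n\,\mathrm{MISE}(f_n^*,f)\le\Lambda'\qquad\text{for all }f\text{ and all large }n. \tag{A9}
$$

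Projection onto the unit ball does not increase the loss, so we may assume $\|f_n^*\|\le1$. Put

$$
b_n(\theta)=\mathbb E_\theta f_n^*-p_\theta,\qquad Y_n=f_n^*-p_\theta-\dot p_\theta(\bar X-\theta).
$$

Differentiation under the expectation gives $n\mathbb E_\theta\{f_n^*(\bar X-\theta)\}=\theta(\dot p_\theta+\dot b_n)$. Therefore

$$
n\mathbb E_\theta\|Y_n\|^2=n\,\mathrm{MISE}(f_n^*,p_\theta)-r(\theta)-2\theta\langle\dot p_\theta,\dot b_n(\theta)\rangle .
$$

Integrate this against a smooth probability density with compact support in the interval of (iii). After integration by parts the last term tends to zero, since $\|b_n\|^2\le\Lambda'/n$. By (iii), (A9) and the reverse Fatou lemma, the integral of the left side tends to zero. Hence $n\mathbb E_\theta\|Y_n\|^2\to0$ for some $\theta$, along a further subsequence.

Fix this $\theta$ and $z>0$. Let $e=(1,-2,1,0,0,\dots)$ and $f_n=p_\theta+zn^{-1/2}e$. For large $n$ this is a p.m.f. with mean $\theta$, at $\chi^2$-divergence $O(1/n)$ from $p_\theta$. The likelihood ratio of the sample therefore has bounded second moment, so $\sqrt nY_n\to0$ in probability under $f_n$ as well.

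Under $f_n$, then, $\sqrt n(f_n^*-f_n)$ converges in law to $\sqrt\theta\,\xi\,\dot p_\theta-ze$, with $\xi$ standard normal. Fatou's lemma gives

$$
\liminf_n n\,\mathrm{MISE}(f_n^*,f_n)\ge r(\theta)+6z^2 .
$$

For large $z$ this contradicts (A9). ∎

### Proof of Theorem 2.4

Rescaling multiplies all densities and squared $L^2$ norms by $h^d$. We may thus take $h=1$ and $M\le n$. Replace $T$ by its projection onto the closed convex set $\{u:0\le u\le M,\ \int u\le1\}$. This does not increase $L(T)$ when $f\le M$.

Take $w=n^{-3}$, $\alpha=m/n$ and $t=n^{1/200}$. With the notation of (3), put

$$
V=\sqrt{\frac{t\langle\nu,g^2\rangle}{m}}+\frac{t\|g\|_\infty}{m}+\sqrt{\frac{\alpha t}{n}}\left(\|KA\mu'\|_\infty+\sqrt{\frac tn}\right).
$$

Define $f^*=T$ if $Z>tV$, and $f^*=\bar f$ otherwise.

*Step 1: a good event.* For a finite signed measure $\zeta$, let $N(\zeta)^2=\int|\widehat K|\,|\widehat\zeta|^2$. By Fourier inversion and Plancherel's identity, each of $\|K\zeta\|$, $\|K\zeta\|_\infty$ and $\|KA\zeta\|_\infty$ is at most $CN(\zeta)$.

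Apply (A1) in $L^2(|\widehat K|)$ to both subsamples. Apply Bernstein's inequality to $KAf$ on both subsamples, and conditionally to $g$ and $g^2$ on the second. On an event $\Omega$ of probability at least $1-Ce^{-t}$, we obtain

$$
N(\mu'-f)\le C\sqrt{t/n},\qquad N(\mu-\mu')\le C\sqrt{\alpha t/n},\qquad|\langle\mu-\mu',KAf\rangle|\le C\|KAf\|_\infty\sqrt{\alpha t/n},
$$

$$
|\langle\nu-f,g\rangle|\le C\sqrt{\frac{t\langle f,g^2\rangle}{m}}+\frac{Ct\|g\|_\infty}{m},\qquad|\langle\nu-f,g^2\rangle|\le\frac{\langle f,g^2\rangle}{2}+\frac{Ct\|g\|_\infty^2}{m}.
$$

*Step 2: domination.* The last two bounds give $|\langle\nu-f,g\rangle|\le CV$ on $\Omega$. With $\zeta=\mu-\mu'$,

$$
L(\tilde f)-L(\tilde f')=\|K\zeta\|^2+2\langle K\zeta,K(\mu'-f)\rangle-2\langle\zeta,KAf\rangle .
$$

On $\Omega$ this is at most $CV$ in absolute value, because $\|KAf\|_\infty\le\|KA\mu'\|_\infty+C\sqrt{t/n}$. Proposition 2.1 and $\|\tilde f-f\|_1\le2$ give $|L(\bar f)-L(\tilde f)|\le Cn^{-3}\le V$. Hence

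$$
|Z-\{L(\bar f)-L(T)\}|\le CV<tV\qquad\text{on }\Omega. \tag{A10}
$$

So $L(f^*)\le L(\bar f)$ on $\Omega$. For every sample, $L(T)-L(\bar f)\le\|T\|^2+2\|\bar f\|_\infty\le Cn$. Therefore $\mathrm{MISE}(f^*,f)\le\mathrm{MISE}(\bar f,f)+Cne^{-t}$, and (7) follows from (2).

*Step 3: comparison with the start.* Let $\|f\|_\infty\le M\le n^{1/10}\|f\|^2$. Lemma A.1 with $\tau=n^{-1/5}$ gives

$$
\|f\|^2\le Cn^{4/5}\rho^2,\qquad M\le Cn^{9/10}\rho^2 . \tag{A11}
$$

On $\Omega$ we then have

$$
\|g\|_\infty\le M+C\sqrt{t/n}\le Cn^{9/10}\rho^2,\qquad\|g\|\le\sqrt{L(T)}+C\sqrt t\,\rho,\qquad\|KA\mu'\|_\infty\le C\sqrt t\,\rho .
$$

Together with $\langle f,g^2\rangle\le M\|g\|^2$, these bounds give $V\le Ctn^{-1/40}\{\rho^2+L(T)\}$.

Next we show that $\rho^2\le CtL(\bar f)$ on $\Omega$, after removing an event of probability at most $e^{-t}$. If $\rho\ge C_0\sqrt{t/n}$ with $C_0$ large, then $\|\tilde f-f\|\ge\|Af\|-C\sqrt{t/n}\ge\rho/2$. Otherwise (A11) allows Lemma A.2 with $\delta=n^{-1/20}$, and $L(\tilde f)\ge c/n\ge c\rho^2/(C_0^2t)$. Passing from $\tilde f$ to $\bar f$ changes the loss by at most $Cn^{-3}$.

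If $T$ is not selected, (A10) gives $L(\bar f)\le L(T)+2tV$. Since $t^3n^{-1/40}=n^{-1/100}$, it follows that

$$
L(f^*)\le(1+Cn^{-1/100})L(T)
$$

on the reduced event. Off that event, use $L(f^*)\le L(T)+L(\bar f)$. By the Cauchy–Schwarz inequality, $L(\bar f)$ contributes at most $C\rho^2e^{-t/2}$ there. Finally, (A11) shows that

$$
\mathrm{MISE}(\tilde f,f)=\|Af\|^2+\frac1n\Big(\int K^2-\|Kf\|^2\Big)\ge c\rho^2 ,
$$

which proves (8). ∎
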